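# A Universal Five-state Markov Chain and the Exact Complexity of Distributional Omega-regular Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain, or a Markov decision process (MDP) under a fixed strategy, maps an initial distribution to a sequence of distributions. Finitely many inequalities turn this sequence into an infinite word. Checking the word against an ω-regular specification is Skolem- and Positivity-hard, and for diagonalisable chains with one initial distribution a Positivity oracle suffices. This suggests that the difficulty is confined to number theory.

We show that it is not. We give a five-state Markov chain, a Dirac initial distribution and fixed polynomial inequalities whose word is *universal*: every computable infinite word is its image under a deterministic finite-state transducer, which may erase letters. For this chain, verification from that one distribution has Turing degree $0''$, and verification from a fixed line segment of initial distributions is $\Pi^1_1$-complete. These bounds are tight for rational MDPs under affine distributionally memoryless strategies, from one rational initial distribution and from a semialgebraic set respectively. They also hold for a larger chain with a single threshold proposition, with a polytope in place of the segment. Finally, we characterise the rational chains and initial distributions that admit a universal word. Five states are necessary.

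## 1 Introduction

When an MDP models a population, such as a robot swarm or the molecules in a solution, the object of interest is the distribution of the population over the states. Under a fixed strategy this distribution evolves deterministically, and specifications refer to the resulting sequence. This is the view of MDPs as *distribution transformers* [2, 4, 16].

Akshay, Neysari and Žikelić [5] study ω-regular specifications under this view. Their *strategy verification problem* asks whether a given strategy satisfies a given specification from every distribution in an initial set. They give a sound and complete proof rule, and algorithms that search for affine instances of it. They settle for relative completeness because the problem is Skolem- and Positivity-hard already for Markov chains [3].

This leaves open how hard verification really is, and whether solving the Skolem and Positivity problems would be enough. For a single orbit of a diagonalisable system it would be [13]. Berthé et al. [8] ask how full model checking compares with such problems, and note that no analogous result is known without diagonalisability.

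In this paper we determine the exact complexity, and show that it is attained by one small Markov chain. The chain is the running example of [5], under the strategy considered there, with two waiting states in front. For a fixed set of polynomial atomic propositions we prove the following.

- **Universality.** Finite-state transducers can extract every computable infinite word from the word of a single orbit.
- **One initial distribution.** Verification has Turing degree $0''$. It therefore stays undecidable with oracles for the Skolem problem, the Positivity problem, and even the halting problem.
- **A segment of initial distributions.** Every effective $G_\delta$ subset of a fixed segment is the set of its points that satisfy some specification. Hence verification is $\Pi^1_1$-complete.

We also prove a dichotomy. A rational orbit either admits a universal word or has a decidable ω-regular theory for every choice of polynomial propositions, and its spectrum determines which.

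The proof compares an irrational rotation with algebraic curves that flatten as time passes. Relative to such a curve, the rotation angle drifts through rational values, so close visits to the curve temporarily form arithmetic progressions. We store integers as the differences of these progressions. One more curve yields a progression whose difference grows slowly through *every* integer in a long range. With it a finite automaton can perform trial division and read the binary digits of the stored integers. These digits can spell out a Turing machine computation, as well as the leading digits of a real parameter of the initial distribution.

**Related work.** Verification from one initial distribution is decidable for chains with at most four states [1]. For diagonalisable systems it is decidable for prefix-independent specifications, and for all specifications once the system and propositions are fixed [6]. For semialgebraic sets of initial points, an undecidability result based on Hilbert's tenth problem appears in [14]. A reduction from that problem gives hardness only at the level of the halting problem. Undecidability is also known for single orbits of non-linear polynomial maps [17], and for first-order theories of linear recurrence sequences with access to their values or to addition [15]. The latter work also simulates machines inside a recurrence sequence. Our observer is weaker, as it has finite memory and sees only signs.

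Two ingredients are classical. That integer points close to a flat curve lie on rational lines is the "major arc" phenomenon of lattice point theory [10]. Writing a computation into the digits of an integer, and advancing it by a multiplication, is an idea used by Jones and Matiyasevich [12]. For the comparison of infinite words by transducers, and the existence of a greatest computable degree, see [9].

## 2 Preliminaries

We write $\|x\|$ for the distance from $x$ to the nearest integer, $f\lesssim g$ for $f=O(g)$, and $f\asymp g$ if both $f\lesssim g$ and $g\lesssim f$. For a bit string $\sigma$, we write $0.\sigma$ for the corresponding binary fraction.

**Distribution transformers.** A Markov chain with states $S$ and rational transition probabilities $P$ maps a distribution $\mu_n$ to $\mu_{n+1}(s')=\sum_s\mu_n(s)P(s,s')$. In an MDP, an *affine distributionally memoryless strategy* [5] chooses actions with probabilities that are quotients of affine functions of the current distribution. We take all coefficients to be rational, so $\mu_{n+1}$ is a rational function of $\mu_n$ over $\mathbb Q$. Markov chains are the case of one action per state.

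**Specifications.** An atomic proposition is an inequality $f(\mu)\ge0$, where $f$ is a polynomial with rational coefficients. Given a finite set $\mathsf{AP}$ of them, the $n$-th letter of the *induced word* is the set of propositions true of $\mu_n$. A specification is a non-deterministic Büchi automaton (NBA) over $2^{\mathsf{AP}}$. NBA are effectively closed under Boolean operations and effectively equivalent to deterministic Muller automata [19].

*Semialgebraic* means first-order definable in the ordered field $\mathbb R$ with algebraic parameters. By Tarski's theorem, such conditions are Boolean combinations of polynomial inequalities over $\mathbb Q$.

**Transducers.** A *transducer* is a deterministic finite automaton that outputs a finite, possibly empty, word on each transition. A computable infinite word is *universal* if every computable infinite word over any finite alphabet is its image under some transducer.

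**Computability.** We use the standard hierarchies [18]. A set is truth-table reducible to $\emptyset''$ if membership in it can be effectively expressed as a Boolean combination of $\Pi^0_2$ statements. A set $G\subseteq\mathbb R$ is *effective $G_\delta$* if $G=\bigcap_{i\ge1}U_i$, where each $U_i$ is a union of open rational intervals and one machine enumerates these intervals together with their indices $i$.

**Number theory.** We use three classical theorems.

- *Dirichlet.* For real $x$ and $B\ge1$ there are coprime integers $a,b$ with $1\le b\le B$ and $|bx-a|<1/B$.
- *Ingham* [11]. For all large $H$, the interval $[H,H+H^{2/3}]$ contains a prime.
- *Baker* [7]. If $\theta$ is real and $e^{2\pi i\theta}$ is algebraic but not a root of unity, there is an integer $C\ge1$ with $\|b\theta\|\ge b^{-C}$ for all integers $b\ge2$.

## 3 Problem Statement and Main Results

**Problem statement.** An instance of *strategy verification* consists of an MDP, an affine distributionally memoryless strategy, a semialgebraic set $\mathsf{Init}$ of distributions, a set $\mathsf{AP}$ and an NBA. The question is whether the NBA accepts the induced word from every $\mu_0\in\mathsf{Init}$.

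**Example 1 (Running example).** The chain $\mathcal M_5$ has the following transitions.

| State | $U$ | $V$ | $A$ | $B$ | $C$ |
|---|---|---|---|---|---|
| Successor | $\frac12U+\frac12V$ | $\frac12V+\frac12A$ | $B$ | $C$ | $\frac12A+\frac12C$ |

Its stationary distribution is $\nu=\frac14A+\frac14B+\frac12C$. We consider the initial distributions $\mu^\rho=\rho U+(1-\rho)\nu$ for $\rho\in[\frac12,1]$. Note that $\mu^1$ is a Dirac distribution.

**Theorem 2 (Universality).** *There is a finite set $\mathsf{AP}$ for $\mathcal M_5$ such that:*

1. *The word induced from $\mu^1$ is universal.*
2. *Given an effective $G_\delta$ set $G$, one can compute a deterministic Büchi automaton that, for every real $\rho\in[\frac12,1]$, accepts the word induced from $\mu^\rho$ if and only if $\rho\in G$.*

**Theorem 3 (Exact complexity).** *Under many-one reductions:*

1. *Strategy verification is $\Pi^1_1$-complete.*
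2. *From a single rational initial distribution, it is complete for the sets truth-table reducible to $\emptyset''$. If, moreover, the Büchi automaton is deterministic, it is $\Pi^0_2$-complete.*

*The lower bounds hold with the automaton as the only input. The chain is $\mathcal M_5$, the propositions are those of Theorem 2, and $\mathsf{Init}$ is $\{\mu^\rho:\frac12\le\rho\le1\}$ and $\{\mu^1\}$ respectively.*

The *minimal polynomial* of an orbit of a Markov chain is the characteristic polynomial of the shortest linear recurrence satisfied by the vectors $\mu_0,\mu_1,\dots$. We call the orbit *wild* if this polynomial has a repeated non-zero root, and has a non-zero root whose argument is not a rational multiple of $\pi$.

**Theorem 4 (Dichotomy).** *Fix a Markov chain and a rational initial distribution. If the orbit is wild, then some $\mathsf{AP}$ induces a universal word for which the lower bounds of Theorem 3(2) hold. Otherwise, for each fixed $\mathsf{AP}$, acceptance of the induced word by a given NBA is decidable, and the word is not universal. Chains with at most four states have no wild orbits.*

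The algorithms of [5] work with affine constraints. At the cost of more states, one threshold is enough.

**Theorem 5 (One threshold).** *There is a Markov chain with positive transition probabilities, and a single proposition $\mu(s)\ge c$, with the following properties. From one rational initial distribution, the induced word is universal and the lower bounds of Theorem 3(2) hold. From one rational polytope of initial distributions, verification is $\Pi^1_1$-complete.*

## 4 Reading Binary Digits from a Rotation

Fix a real $\theta$ such that $\gamma=e^{2\pi i\theta}$ is algebraic and not a root of unity, and let $C$ be as in Baker's theorem. Let $\rho\in[\frac12,1]$. All implied constants and thresholds in this section depend only on $\theta$.

### 4.1 Tracks

Put $\delta=10^{-6}$, $\varepsilon=\delta/(4C)$ and $\kappa(y)=\arctan(y)/(2\pi)$. We use seven *tracks* $j=0,\dots,6$, with exponents
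$$\beta_j=150\cdot3^j,\quad \alpha_j=\tfrac12-2\beta_j\delta\quad(0\le j\le5),\qquad \alpha_6=\tfrac14+3\delta .$$
Note that $\alpha_j>0.42$ for $j\le5$. Define
$$\phi_j(t)=\theta t-\kappa(t^{-\alpha_j}).$$
Differentiation shows that, for $t\ge1$, the function $F_j=\phi_j'-\theta$ is positive and
$$F_j(t)\asymp t^{-1-\alpha_j},\qquad(\log F_j)'(t)\le-1/t,\qquad-\phi_j''(t)\asymp t^{-2-\alpha_j}.\tag{1}$$

The *height* of a position $n$ on track $j$ is $\|\phi_j(n)\|$. We compare it with the following widths, evaluated at $t=n$:
$$\eta=\kappa(t^{-3/4-\varepsilon}),\qquad\chi=\kappa(t^{-3/4+\delta}),$$
$$W_0=\kappa(t^{-3/4+\varepsilon}),\quad W_1=\dots=W_4=\kappa(t^{-3/4}),\quad W_5=\kappa(t^{-3/4}/\rho),\quad W_6=5\chi .$$

**Definition 6.** A position is

- a *$j$-mark* if its height on track $j$ is at most $\eta$ (for $j\le5$) or at most $\chi$ (for $j=6$);
- *$j$-near* if this height is at most $W_j$;
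- a *$j$-edge*, for $j=4,5$, if this height is at most $W_j+3\eta$.

The $n$-th letter of the word $\mathbf w(\rho)$ records which of these properties $n$ has. Positions below a threshold $n_*$ are given none of them. We take $n_*$ large enough for the estimates in Lemmas 7 and 9, and so that all widths are below $\frac12$.

Each property is a semialgebraic condition on $(n,\gamma^n,\rho)$. Indeed, the exponents are rational, $e^{2\pi i\kappa(y)}=(1+iy)/\sqrt{1+y^2}$, and $\|x\|\le W$ is equivalent to $\cos2\pi x\ge\cos2\pi W$.

**Lemma 7 (Progressions).** *Let $j\le5$ and $n\ge n_*$. Suppose that $[n,n']$ contains at least two $j$-marks, and that every $j$-near position in it is a $j$-mark. Then its $j$-marks form an arithmetic progression, whose difference $q_j$ satisfies*
$$1/q_j\ge W_j(t)-2\eta(t)\qquad\text{for all }t\in[n,n'].$$
*If a $j$-edge lies strictly between any two consecutive $j$-marks, then also $1/q_j\le W_j(t)+5\eta(t)$ for all such $t$.*

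*Proof.* Let $a$ be a mark in the interval and write $\eta=\eta(a)$. Within distance $1/\eta$ of $a$, the widths change by $o(\eta)$, and by (1) the function $\phi_j$ differs from its tangent at $a$ by $o(\eta)$.

Dirichlet's theorem gives an integer $1\le y\le1/\eta$ with $\|y\phi_j'(a)\|<\eta$. The positions $a\pm y$ have height at most $3\eta$, so each is a mark or lies outside the interval. Hence the marks adjacent to $a$ are within distance $1/\eta(a)$ of it. Moreover, every $t\in[n,n']$ is within distance $1/\eta(a)$ of some mark $a$.

Suppose $a$ has adjacent marks on both sides, and reflect the closer one in $a$. The image lies in the interval and has height at most $3\eta+o(\eta)$, so it is a mark. The two distances are therefore equal, and the marks form a progression with some difference $q$.

If $q=1$, the first inequality is trivial and the hypothesis on edges fails. Otherwise let $a_1,a_1+q$ be consecutive marks, one of which is $a$. Let $r$ and $r+p$ be the integers nearest to their values under $\phi_j$. Then $\phi_j(a_1+i)$ is within $\eta+o(\eta)$ of $r+ip/q$ for $0<i<q$. None of these positions is near, so $\gcd(p,q)=1$. Their least height is thus within $\eta+o(\eta)$ of $1/q$. This height exceeds $W_j(a)-o(\eta)$, and it is at most $W_j(a)+3\eta+o(\eta)$ if one of the positions is an edge. ∎

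### 4.2 Windows and Readings

A *window* is an interval $[n,n']$ whose endpoints are distinct $0$-marks. Its *cells* are the half-open intervals from one $0$-mark up to the next, numbered consecutively. For $1\le j\le5$, let $X_j$ be the set of cells that contain a $j$-mark. The seven sets
$$X_1,\ \dots,\ X_5,\quad X_1\cap X_3,\quad X_2\cap X_3$$
are the *registers*. The next definition describes trial division of the registers by $16,17,18,\dots$, using only checks that need finite memory.

**Definition 8 (Reading).** A *reading* of a window is a choice of ticks, divisors and probes such that the following conditions hold inside the window.

- **(R1)** For $j\le5$, every $j$-near position is a $j$-mark. For $j=4,5$, a $j$-edge lies strictly between any two consecutive $j$-marks.
- **(R2)** Every register has at least two elements. In each $X_j$, all differences of consecutive elements have the same parity. The first difference of $X_4$ is a multiple of $16$.
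- **(R3)** The *ticks* $c_0<c_1<\dots$ are cells containing a $6$-mark, and they include the first and the last cell. Every cell containing a $6$-near position is within distance $1$ of a tick. The *gaps* $g_i=c_{i+1}-c_i$ are at least $14$, and $g_0\le18$.
- **(R4)** Each gap $g_i$ has a *divisor* $d_i$. We have $d_0=16$ and $d_{i+1}\in\{d_i,d_i+1\}$, and $g_i-d_i$ is congruent modulo $16$ to one of $-2,\dots,2$.
- **(R5)** For every divisor $d$ that occurs and every register $X$, one *probe* is chosen. This is a pair $i\le i'$ such that $d_l=d$ and $g_l\equiv d\pmod{16}$ for $i\le l\le i'$, the tick $c_i$ is in $X$, and the next element of $X$ lies in $[c_{i'},c_{i'+1})$. Its *quotient* is $i'-i$. It is *exact* if that next element equals $c_{i'}$.
- **(R6)** If the probe of $X_4$ for $d$ is exact, then $16\mid d$. This probe is exact with quotient $1$ for the last divisor and for no other. For the last divisor, the other six probes have quotient $0$.

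The *output* of a register is a bit string, least significant bit first. It starts with the four lowest bits of the register's first difference. It continues with the parities of the register's quotients for those divisors, except the last, whose probe of $X_4$ is exact.

A non-deterministic finite automaton can guess and check a reading while scanning the window. It counts cells modulo $16$ and up to $19$, and it stores the current divisor only modulo $16$. For each probe it records exactness, the parity of the quotient, and whether the quotient is $0$ or $1$. After guessing the four lowest bits at the start, it obtains the outputs of all registers synchronously. It can therefore also test them against any regular language.

**Lemma 9 (Soundness).** *In a window $[n,n']$ with a reading, every register is an arithmetic progression. Let $s_j$ be the difference of $X_j$. Then $s_4=2^m$ for some $m$. The other six registers have differences below $2^m$, and their outputs are the $m$-bit expansions of these differences. Moreover,*
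$$2^m\le n'\le2^{O(m)},\qquad s_5/2^m=\rho+O(2^{-\varepsilon m}).\tag{2}$$

*Proof.* By (R1) and Lemma 7, the $j$-marks form a progression with difference $q_j$ for each $j\le5$, and $q_j\lesssim t^{3/4}$ for every $t$ in the window. The differences in $X_j$ lie in $\{\lfloor q_j/q_0\rfloor,\lceil q_j/q_0\rceil\}$. By (R2) they all equal one number $s_j$, and $|s_j-q_j/q_0|<1$. The two intersections are progressions with differences $\operatorname{lcm}(s_1,s_3)$ and $\operatorname{lcm}(s_2,s_3)$.

We claim that $g_i\le s_4+2$ implies $|g_{i+1}-g_i|\le2$. Suppose not, and let $g$ be the smaller of the two gaps. Take a $6$-mark $t$ in the cell $c_{i+1}$, and another in the adjacent tick at distance $g$. They are at most $(s_4+3)q_0\lesssim t^{3/4}$ apart. By (1), $\phi_6$ is affine up to $o(\chi)$ over this distance. The reflection of the second mark in $t$ thus has height at most $3\chi+o(\chi)$, so it is $6$-near. It lies in the larger gap, between $g-1$ and $g+1$ cells from $c_{i+1}$. Its cell is then at distance at least $2$ from every tick, contradicting (R3).

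It follows by induction that $|g_i-d_i|\le2$ whenever $d_i\le s_4$. This holds for $i=0$. In the inductive step, the claim gives $|g_{i+1}-d_{i+1}|\le5$, and (R4) improves the bound to $2$. Hence, in a probe for a divisor $d\le s_4$, all gaps equal $d$. For a register with difference $s$, such a probe has quotient $\lfloor s/d\rfloor$, and it is exact if and only if $d\mid s$.

Since $s_4\ge16$, condition (R6) now forces the last divisor to be $s_4$. If an odd prime $r$ divided $s_4$, the probe of $X_4$ for $8r$ would be exact, contrary to (R6). So $s_4=2^m$, and its exact probes are those for $2^4,\dots,2^m$. This proves the statements on differences and outputs.

Finally, Lemma 7 at $t=n'$ gives $q_4/q_0\gtrsim(n')^{\varepsilon}$ and $q_5/q_4=\rho+O((n')^{-\varepsilon})$. Together with $|s_j-q_j/q_0|<1$ and $s_4\le n'$, this yields (2). ∎

### 4.3 Existence of Windows

We now show that the register contents can be prescribed. We need reduced fractions with a prescribed approximate denominator.

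**Lemma 10 (Fractions).** *Let $a/b$ be reduced with $b\ge1$, let $x$ be real, and put $e=bx-a$. Let $Q'>0$ be such that $H=Q'|e|$ exceeds a suitable absolute constant. Then there is a reduced fraction $p/q$ with*
$$Q'\le q\le Q'(1+H^{-1/3})+2b,\qquad|qx-p|\le2|e|.$$

*Proof.* Take a prime $r\in[H,H+H^{2/3}]$. The equation $pb-qa=\operatorname{sgn}(e)\,r$ has two integer solutions $(p,q)$ and $(p+a,q+b)$ with second entries in $[r/|e|,\,r/|e|+2b)$. The greatest common divisor of each pair divides $r$. Since $r$ does not divide both $a$ and $b$, one of the pairs is coprime. For that pair, $|qx-p|=(q|e|-r)/b\le2|e|$. ∎

**Lemma 11 (Completeness).** *Let $m$ be sufficiently large and $s_4=2^m$. Let $s_1,s_2,s_3,s_5$ be positive integers with*
$$\gcd(s_1s_2,s_3)=1,\qquad s_1s_3,\ s_2s_3,\ s_5<2^m,\qquad|s_5-\rho2^m|\le1 .$$
*Then $\mathbf w(\rho)$ has a window with a reading in which each $X_j$ has difference $s_j$.*

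*Proof.* Write $v=2^m$ and $s_0=1$. Asymptotic notation refers to $m\to\infty$ and is uniform in $\rho$ and the $s_j$. We locate the window by nested intervals, in five steps.

**Step 1: Choosing the scale.** Let $D_1<D_2<\dots$ be the denominators of the continued fraction convergents of $\theta$. Call $N$ *good* if $N^{3/4-150\delta}=D_i/2$ for some $i$. For large $i$, Baker's theorem gives $D_{i+1}<1/\|D_i\theta\|\le D_i^C$. So a large good $N$ is followed by a good number at most $N^{2C}$.

Take the least good $N$ with $N^\delta\ge v$, and put
$$Z=N^\delta,\qquad Q=N^{3/4},\qquad B_j=N^{(1+\alpha_j)/2}.$$
Then $N^{2\varepsilon}\le v\le Z$. We have $B_j=QZ^{-\beta_j}$ for $j\le5$ and $B_6=N^{5/8}Z^{3/2}$, so every $B_j$ is at most $B_0=D_i/2$. For integers $1\le b\le B_0$,
$$\|b\theta\|\ge1/D_i-b/D_i^2\ge1/(4B_0).$$

For each $j$, take coprime $a_j,b_j$ with $1\le b_j\le B_j$ and $|b_j\theta-a_j|<1/B_j$. Put
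$$e_j(t)=b_j\phi_j'(t)-a_j=(b_j\theta-a_j)+b_jF_j(t).$$
If $|e_j(t)|<|b_j\theta-a_j|/100$, then $b_jF_j(t)/|b_j\theta-a_j|$ lies between $0.99$ and $1.01$. By (1), the $t\in[N,2N]$ with this property lie in an interval of length at most $N/20$. Avoiding these seven intervals, we find $I_{-1}\subseteq[N,2N]$ of length $N/20$ on which
$$1/B_0\lesssim|e_j(t)|\lesssim1/B_j\qquad(0\le j\le6).\tag{3}$$

**Step 2: Fixing the frequencies.** Let $t_*$ be the midpoint of $I_{-1}$, and let $Q_*=1/(W_4(t_*)+\eta(t_*))\asymp Q$. We use the following targets.

| | Denominator $Q_j$ | Speed $T_j$ | Length of $I_j$ |
|---|---|---|---|
| $0\le j\le5$ | $s_jQ_*/v$ | $Z^{3j-47}/Q$ | $NZ^{-5\beta_j/2}$ |
| $j=6$ | $QZ^{-23}$ | $Z^{23}/Q$ | $QZ^{48}$ |

Note that $Q/Z\lesssim Q_j\lesssim Q$ for $j\le5$. We construct intervals $I_{-1}\supseteq I_0\supseteq\dots\supseteq I_6$ and reduced fractions $p_j/q_j$ such that the functions $h_j(t)=q_j\phi_j(t)-p_jt$ satisfy
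$$q_j=Q_j\,(1+O(Z^{-40})),\qquad h_j'=(1+o(1))\,T_j\ \text{ on }I_j.\tag{4}$$

Given $I_{j-1}$ with midpoint $t$, apply Lemma 10 to $a_j/b_j$, $x=\phi_j'(t)$ and $Q'=Q_j$. By (3) we have $H\gtrsim Z^{127}$, and also $b_j/Q_j\lesssim Z^{-127}$. We obtain $p_j/q_j$ with $q_j$ as in (4) and $|h_j'(t)|\lesssim1/B_j$.

On $[N,2N]$ we have $-h_j''\asymp q_j/(NB_j^2)$. As $T_j\le1/B_j$, the function $h_j'$ takes the value $T_j$ within distance $O(NB_j/q_j)$ of $t$. This distance is $o(|I_{j-1}|)$:

- For $j\le5$ it is $O(NZ^{1-\beta_j})$, while $|I_{j-1}|\gtrsim NZ^{-5\beta_j/6}$.
- For $j=6$ it is $O(N^{0.88})$, while $|I_5|>N^{0.9}$.

Centre $I_j$ at the point where $h_j'=T_j$. On $I_j$, the function $h_j'$ varies by $O(Z^{-\beta_j/2}/Q)$ if $j\le5$, and by $O(Z^{22}/Q)$ if $j=6$. Both are $o(T_j)$, which proves (4).

**Step 3: Filling the registers.** Put $J_{-1}=I_6$. For $j=0,\dots,5$ we choose $J_j\subseteq J_{j-1}$ of length $QZ^{45-3j}$. By (4), $h_j$ increases by $(1+o(1))Z$ over $J_{j-1}$, at nearly constant speed. It therefore takes an integer value $r_j$ in the middle half, and we centre $J_j$ there. On $J_j$ we then have $h_j=r_j+O(Z^{-2})$. Since $Z^{-2}/q_j\lesssim1/(QZ)=o(\eta)$, it follows that
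$$\phi_j(n)=\frac{p_jn+r_j}{q_j}+o(\eta)\qquad(n\in J_5,\ j\le5).\tag{5}$$

All points of $I_0$ are within $O(NZ^{-149})$ of $t_*$. So on $J_5$,
$$1/q_j=(v/s_j)(W_4+\eta)(1+O(Z^{-40})).$$
Now use $\eta/W_4\asymp N^{-\varepsilon}$, $v\ge N^{2\varepsilon}$, $v/s_5=1/\rho+O(1/v)$ and $W_5=W_4/\rho+o(\eta)$. We get
$$1/q_j\ge W_j+\eta-o(\eta)\quad(j\le5),\qquad 1/q_j\le W_j+2\eta+o(\eta)\quad(j=4,5).$$
By (5), the $j$-marks in $J_5$ are exactly the solutions of $p_jn+r_j\equiv0\pmod{q_j}$, and no other position is $j$-near. For $j=4,5$, the solutions of $p_jn+r_j\equiv1\pmod{q_j}$ are $j$-edges. Thus (R1) holds on $J_5$.

Fix a $0$-mark $n_0\in J_5$, so that a time $t$ lies in cell $\lfloor(t-n_0)/q_0\rfloor$. The $l$-th $j$-mark lies in cell $\lfloor y_j+ls_j+l(q_j/q_0-s_j)\rfloor$ for some real $y_j$. The last summand is monotone in $l$, and over $J_5$ it varies by $O(Z^{-40}|J_5|/q_0)=o(1)$. So for each $j$, at most one pair of consecutive $j$-marks has cell difference other than $s_j$.

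Cut $J_5$ once inside each such pair, and let $J$ be the longest piece. Then $|J|\ge QZ^{30}/6$. Except within $O(Q)$ of the ends of $J$, each $X_j$ is a full residue class modulo $s_j$. By the Chinese remainder theorem, the two intersections are full residue classes modulo $s_1s_3$ and $s_2s_3$.

**Step 4: Producing the ticks.** Let $t$ be the midpoint of $J$. Apply Lemma 10 to $p_6/q_6$, $x=\phi_6'(t)$ and $Q'=QZ^{-3}$. Here $H\asymp Z^{20}$ by (4). We obtain a reduced fraction $a/b$ such that $h(t')=b\phi_6(t')-at'$ satisfies
$$b\asymp QZ^{-3},\qquad|h'(t)|\lesssim Z^{23}/Q,\qquad-h''\asymp Z^{-6}/Q^2 .$$
So $h'$ has a zero within $O(QZ^{29})$ of $t$. Let $K$ be the interval before this zero on which
$$\Gamma=\frac1{q_0h'}$$
increases from $10$ to $2v$. It lies within $O(QZ^7)$ of the zero, and hence in the middle half of $J$. On $K$ we have $\Gamma'=q_0\Gamma^2|h''|$. Since $vq_0\asymp Q$, the function $\Gamma$ changes by $O(Z^{-5})$ over any time span $O(Q)$.

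For integers $i\in h(K)$, let $t_i\in K$ satisfy $h(t_i)=i$. Put
$$\xi_i=(t_i-n_0)/q_0,\qquad c_i=\lfloor\xi_i\rfloor,\qquad\Gamma_i=\xi_{i+1}-\xi_i .$$
By the mean value theorem, $\Gamma_i$ is a value of $\Gamma$ on $(t_i,t_{i+1})$. So the $\Gamma_i$ increase from $10+o(1)$ to $2v-o(1)$, in steps $O(Z^{-5})$.

As ticks we take $c_i$ and $c_{i+1}$ for all $i$ with $15\le\Gamma_i\le v+1$, keeping this indexing. The window consists of the cells from the first tick to the last. Let $d_i$ be an integer in $[16,v]$ nearest to $\Gamma_i$. Since $|g_i-\Gamma_i|<1$, condition (R4) and the bounds on gaps in (R3) hold.

We check the rest of (R3). As $b=o(q_0)$, the cell $c_i$ contains $b$ consecutive integers within distance $b$ of $t_i$. One of them satisfies $an+i\equiv0\pmod b$. Its height on track $6$ is at most
$$|h(n)-i|/b\le1/(10q_0)\le\chi(n),$$
where the last step uses $1/q_0=(1+o(1))vW_4$ and $v\le Z$. So every tick contains a $6$-mark.

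Conversely, a $6$-near position $n$ in the window has $\|h(n)\|\le5\chi b\lesssim Z^{-2}$. As $h'\ge1/(2Zq_0)$ on $K$, it lies within $o(q_0)$ of some $t_i$. The cell $c_i$ is a tick, because the other $c_i$ are at least nine cells away from the window.

**Step 5: Finding the probes.** Let $16\le d\le v$, and let the register $X$ be the residue class of $r$ modulo $s$, where $s\le Z$. There are $\gtrsim Z^4$ consecutive indices $i$ with
$$d+\frac1{10Z}\le\Gamma_i\le d+\frac1{5Z},$$
and all of them have $d_i=d$. Along these indices, $c_i-di=\lfloor\xi_i-di\rfloor$ runs through $\gtrsim Z^3$ consecutive integers. It keeps each value, other than the first and the last, for at least $4Z$ indices.

Choose such a value congruent to $r$ modulo $s$. Among the first $s$ indices with this value, choose $i$ divisible by $s$. Then $c_i\in X$, and at least $2Z$ subsequent gaps equal $d$. These gaps contain a probe of $X$ for $d$, which gives (R5). Conditions (R2) and (R6) follow, because $s_4=2^m$ and the other six differences are smaller. ∎

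## 5 Simulating Turing Machines

### 5.1 Computations in Windows

We say that a deterministic finite automaton *fires at* $n$ if it accepts the prefix of $\mathbf w(\rho)$ ending at position $n$. Put $E(\ell)=2^{2^{\ell^2}}$.

**Theorem 12 (Simulation).** *From a machine that decides $\mathcal L\subseteq\{0,1\}^+$ in linear space, one can compute a deterministic finite automaton $\mathcal D$ with the following property. There is $n_0$ such that, for all $\rho\in[\frac12,1]$:*

- *(a) If $\mathcal D$ fires at $n\ge n_0$, then some $\sigma\in\mathcal L$, of length $\ell$, satisfies $\ell\le n\le E(\ell)$ and $|0.\sigma-\rho|\le2^{1-\ell}$.*
- *(b) If $\sigma\in\mathcal L$ has length $\ell\ge n_0$ and $0.\sigma\le\rho\le0.\sigma+2^{-\ell}$, then $\mathcal D$ fires at some $n\in[\ell,E(\ell)]$.*

*Proof.* Identify the letters $\square,0,1,\#$ with the bit pairs $00,01,10,11$. A *code* is a triple $(\tau,k,u)$, where $\tau$ is a word over these letters that ends in $\#$, $k\ge1$, and $u$ is a bit string of length $m=|\tau|+k$. We present it as three aligned lines
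$$\tau\,\square^k,\qquad\square^k\tau,\qquad u .$$
Read with the most significant bit first, $\tau$ spells two odd numbers $s_1,s_2$, and $u$ spells a number $s_5$. With $s_3=2^k$, the three lines are the $m$-bit expansions of $(s_1s_3,s_2s_3)$, of $(s_1,s_2)$, and of $s_5$.

Conversely, suppose the outputs of a reading show that $s_1,s_2$ are odd and that $s_3=2^k$ with $k\ge1$. Then $\operatorname{lcm}(s_i,s_3)=s_is_3$ for $i=1,2$, so by Lemma 9 the outputs present a code, in reverse order.

Take a deterministic one-tape machine deciding $\mathcal L$ in linear space, and encode its symbols and states by bit blocks of a fixed length. For $\sigma\in\mathcal L$ of length $\ell$, define rows $R_0,\dots,R_t$ as follows.

- $R_0=\sigma$.
- For $1\le i\le\ell$, the row $R_i$ is the encoding of $\sigma_1\cdots\sigma_i$, followed by $\square\,\sigma_{i+1}\cdots\sigma_\ell$.
- The remaining rows encode the configurations of the accepting run on $\sigma$.

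Remove trailing $\square$'s, and pad the rows with $\square$ to the length $k_\sigma-1$ of the longest one. Put $\tau_\sigma=R_0\#\cdots R_t\#$. The number $m_\sigma=|\tau_\sigma|+k_\sigma$ satisfies $\ell^2\le m_\sigma\le2^{O(\ell)}$.

Given a code, a finite automaton can check that $(\tau,k)=(\tau_\sigma,k_\sigma)$ for some $\sigma\in\mathcal L$ that is a prefix of $u$. It checks that $\tau$ starts with a bit, so that $k$ is the number of leading $\square$'s on the second line. It checks that the first $\#$ of the first line is at position $k$, and that its later separators match those of the second line in order. Each row on the second line is then aligned with its successor on the first. The two must differ by one bounded change and a bounded shift of the remainder, which can be checked with finite memory. The conditions on the first row, the last row, the padding and $u$ are regular.

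Regular languages are closed under reversal. Hence the windows having a reading whose outputs present such a code form a regular language. Let $\mathcal D$ accept the words that end in such a window.

If $\mathcal D$ fires at $n$, then (2) gives $2^{m_\sigma}\le n\le2^{O(m_\sigma)}$ and $|0.u-\rho|\lesssim2^{-\varepsilon\ell^2}$. When $n$ is large, so is $\ell$, and (a) follows.

For (b), extend $\sigma$ to a string $u$ of length $m=m_\sigma$ with $|0.u-\rho|\le2^{-m}$. Lemma 11 provides a window for the code $(\tau_\sigma,k_\sigma,u)$, and (2) places its end in $[\ell,E(\ell)]$. ∎

**Proposition 13.** *The word $\mathbf w(1)$ is universal.*

*Proof.* The word is computable, since its letters are semialgebraic conditions on algebraic numbers.

Let $x_0x_1\cdots$ be a computable word, and let $t_i$ be the time that a fixed machine takes to print $x_0\cdots x_i$. Put $L_0=t_0$ and $L_{i+1}=\max(t_{i+1},E(L_i)+1)$. For each letter $a$ and each $b\in\{0,1\}$, let
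$$\mathcal L_{a,b}=\{\sigma:\ |\sigma|=L_i\text{ for some }i\text{ with }x_i=a\text{ and }i\equiv b\ (\mathrm{mod}\ 2)\}.$$
These languages are decidable in linear space: compute $L_0,L_1,\dots$, and stop as soon as a value is seen to exceed $|\sigma|$. Let $\mathcal D_{a,b}$ be the automata of Theorem 12, and choose $i_0$ with $L_{i_0}$ above all their thresholds.

The intervals $[L_i,E(L_i)]$ are disjoint and increasing. From time $L_{i_0}$ on, all firings lie in these intervals. In the $i$-th interval, for $i\ge i_0$, the automaton $\mathcal D_{x_i,\,i\bmod2}$ fires at least once and no other automaton fires.

The transducer first prints $x_0\cdots x_{i_0-1}$. It runs all $\mathcal D_{a,b}$ in parallel and ignores firings before time $L_{i_0}$. It stores a bit $b$, initially $i_0\bmod2$. Whenever some $\mathcal D_{a,b}$ fires for the stored $b$, it prints $a$ and flips $b$. Its output is exactly $x_0x_1\cdots$. ∎

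**Proposition 14.** *Given an effective $G_\delta$ set $G=\bigcap_iU_i$, one can compute a deterministic Büchi automaton that, for $\rho\in[\frac12,1]$, accepts $\mathbf w(\rho)$ if and only if $\rho\in G$.*

*Proof.* For $\sigma$ of length $\ell$, let $V_\sigma$ be the closed interval of radius $2^{2-\ell}$ around $0.\sigma$. The *rank* of $\sigma$ is the largest $i\le\ell$ such that, for each $1\le j\le i$, an interval of $U_j$ enumerated within $\ell$ steps contains $V_\sigma$. Let $\sigma^-$ be $\sigma$ without its last bit, and let $\mathcal L$ consist of the $\sigma$ whose rank exceeds that of $\sigma^-$. This language is decidable in linear space. We view the automaton $\mathcal D$ of Theorem 12 as a Büchi automaton.

If $\rho\in G$, the ranks of the prefixes of a binary expansion of $\rho$ tend to infinity (for $\rho=1$ use $0.111\ldots$). Infinitely many prefixes lie in $\mathcal L$, so $\mathcal D$ fires infinitely often by (b).

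If $\rho\notin G$, let $i$ be least with $\rho\notin U_i$. Every sufficiently long $\sigma$ with $\rho\in V_\sigma$ has rank exactly $i-1$. If $|0.\sigma-\rho|\le2^{1-\ell}$, then $\rho$ lies in both $V_\sigma$ and $V_{\sigma^-}$. So only finitely many such $\sigma$ are in $\mathcal L$, and $\mathcal D$ fires finitely often by (a). ∎

### 5.2 Proofs of the Main Results

*Proof of Theorem 2.* Let $\lambda=(-1+i\sqrt7)/4$, a root of $2x^3-x^2-1$ with $|\lambda|^2=\frac12$. Put $r=2\lambda-1$ and
$$f(\mu)=\mu(U)+r\,\mu(V)+r^2\bigl(\mu(A)+\lambda\mu(B)+\lambda^2\mu(C)\bigr).$$
A direct check gives $f(\mu_{n+1})=\lambda f(\mu_n)$, and in particular $f(\nu)=0$. Starting from $\mu^\rho$, we therefore have
$$\mu_n(U)=\rho\,2^{-n},\qquad\mu_n(V)=\rho\,n\,2^{-n},\qquad f(\mu_n)=\rho\,\lambda^n .$$
The number $\gamma=\lambda/|\lambda|$ is not a root of unity, since $\gamma^2+\gamma^{-2}=-\frac32$ is not an algebraic integer. The quantities
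$$n=\frac{\mu_n(V)}{\mu_n(U)},\qquad\gamma^n=\frac{f(\mu_n)}{|f(\mu_n)|},\qquad\rho=\frac{|f(\mu_n)|^2}{\mu_n(U)}$$
are semialgebraic functions of $\mu_n$. So there is a finite $\mathsf{AP}$ such that one letter-to-letter map sends the induced word to $\mathbf w(\rho)$, for every $\rho$. Propositions 13 and 14 now apply. ∎

*Proof of Theorem 3. Upper bounds.* Convert the NBA to a deterministic Muller automaton. Its state at time $n$ is determined by semialgebraic conditions on $\mu_0$ that are computable from $n$. For rational $\mu_0$, visiting a given state infinitely often is thus a $\Pi^0_2$ statement. Acceptance is a Boolean combination of such statements, and for a deterministic Büchi automaton it is itself $\Pi^0_2$. For real $\mu_0$, acceptance is arithmetical in $\mu_0$. Quantifying over $\mathsf{Init}$ gives $\Pi^1_1$.

*Lower bounds.* Given a program, let $U_i=\mathbb R$ if it halts on input $i$, and $U_i=\emptyset$ otherwise. Theorem 2(2) with $\rho=1$ then reduces totality, which is $\Pi^0_2$-complete, to deterministic Büchi acceptance. Boolean closure of NBA gives the rest of part 2.

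For part 1, it is $\Pi^1_1$-complete to decide whether a computable tree $\mathcal T\subseteq\mathbb N^*$ has no infinite branch [18]. Computably assign a non-empty open rational interval $O_s\subseteq[\frac12,1]$ to each $s\in\mathbb N^*$, so that the children of $s$ get disjoint intervals with closures inside $O_s$. Let $U_i$ be the union of the $O_s$ with $s\in\mathcal T$ and $|s|=i$. Then $\bigcap_iU_i$ is empty if and only if $\mathcal T$ has no infinite branch. This holds exactly when the complement of the automaton from Theorem 2(2) accepts the word induced from every $\mu^\rho$. ∎

*Proof of Theorem 4.* Let the minimal polynomial have degree $d$. Then $\mu_0,\dots,\mu_{d-1}$ are linearly independent. So every sequence of algebraic numbers that satisfies the same recurrence is a linear function of $\mu_n$ with algebraic coefficients.

Suppose the orbit is wild, with repeated root $\lambda$ and a root $\zeta$ whose argument is not a rational multiple of $\pi$. Then $\lambda^n$, $n\lambda^n$ and $\zeta^n$ are such functions. Hence $n$ and $(\zeta/|\zeta|)^n$ are semialgebraic in $\mu_n$, and the arguments above apply with $\rho=1$.

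Otherwise let $f_1,\dots,f_k$ be the polynomials in $\mathsf{AP}$, and discard the first $d$ steps to remove the root $0$. There are two cases.

- All roots have arguments in $\pi\mathbb Q$. Along suitable residue classes, each $f_i(\mu_n)$ is then a real exponential polynomial with positive bases. Its sign is eventually constant, so the word is ultimately periodic.
- All roots are simple. The $f_i(\mu_n)$ then satisfy a common rational recurrence with a squarefree polynomial $g(x)$, where $g(0)\ne0$. Their interleaving satisfies the recurrence of $g(x^k)$, which is squarefree too. By [6, Theorem 1.1], for each fixed rational recurrence sequence with simple roots, it is decidable whether its sign sequence lies in a given ω-regular language.

In both cases NBA acceptance is decidable. Decidability passes to infinite images under transducers. It fails for the computable word $10^{k_1}10^{k_2}\cdots$, where $k_1,k_2,\dots$ enumerates the halting set. So the induced word is not universal.

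Finally, $1$ is a simple root of the minimal polynomial, because total mass is conserved and the orbit is bounded. A wild orbit also has a non-real pair of roots and a repeated root. Its degree, and hence the number of states, is at least five. ∎

*Proof of Theorem 5.* Take $\gamma=(3+4i)/5$ and write $\gamma^n=a_n+ib_n$. The letters of $\mathbf w(\rho)$ are determined by finitely many inequalities $f(n,a_n,b_n,\rho)\ge0$ with integer coefficients, of degree at most $D$ in $\rho$. Replace each power $\rho^l$ by an independent parameter $\rho_l$, where $(\rho_1,\dots,\rho_D)$ ranges over the box $[\frac12,1]\times[0,1]^{D-1}$. Add the inequalities $a_n\ge0$ and $\rho_l-a_n^l\ge0$ for $1\le l\le D$.

Let $\Psi$ be the following ω-regular property: whenever $a_n\ge0$, the last $D$ inequalities have the same truth value. The $a_n$ are dense in $[-1,1]$, so $\Psi$ holds if and only if $\rho_l=\rho_1^l$ for all $l$.

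All left-hand sides satisfy a common rational recurrence. Their interleaving is therefore the first coordinate of $A^nx$, for a fixed $A\in\mathbb Q^{d\times d}$ and a vector $x$ that is a rational affine function of the parameters.

We embed this system in a Markov chain in the usual way (cf. [1, 3]). Put $\iota(x)=(x,-\sum_ix_i)$, and let $\Pi$ be the linear map with $\Pi\iota=\mathrm{id}$ and $\Pi\mathbf 1=0$. For a small rational $t>0$, the matrix
$$\tfrac1{d+1}\mathbf 1\mathbf 1^{\top}+t\,\iota A\Pi$$
is positive and column-stochastic, and the vectors $\mu_0=\frac1{d+1}\mathbf 1+t\,\iota(x)$ form a rational polytope of distributions. We have $\mu_n=\frac1{d+1}\mathbf 1+t^{n+1}\iota(A^nx)$. For the first state $s$, the proposition $\mu(s)\ge\frac1{d+1}$ thus reports all our inequalities in turn.

When $\Psi$ holds, blocks of a fixed length in the induced word determine the letters of $\mathbf w(\rho_1)$. The parameters $(1,\dots,1)$ give the first claim. Replacing each specification $\varphi$ by $\Psi\Rightarrow\varphi$ gives the second. ∎

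### 5.3 Consequences for Oracles and Certificates

The Skolem and Positivity problems are decidable relative to the halting problem. By Theorem 3(2), verification of a single orbit of $\mathcal M_5$ is not. So the reduction of [13] does not extend to non-diagonalisable systems, whatever the status of those two problems. By Theorem 3(1), no arithmetical oracle suffices for a segment of initial distributions.

We can also quantify the price of completeness for the proof rule of [5]. For a deterministic Büchi automaton, a distributional certificate includes a real-valued function $\mathcal C$ of the automaton state and the current distribution. Along the run, $\mathcal C$ stays non-negative, and it drops by at least $1$ after each non-accepting state. Write $\mathcal C_n$ for its value at time $n$.

**Corollary 15.** *For every computable $f:\mathbb N\to\mathbb N$, there is a deterministic Büchi specification over the propositions of Theorem 2 that $\mathcal M_5$ satisfies from $\mu^1$, and for which every distributional certificate has $\mathcal C_n>f(n)$ for infinitely many $n$.*

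*Proof.* If $\mathcal C_n\le f(n)$, an accepting state occurs at some time in $[n,n+f(n)]$. If the corollary failed for $f$, satisfaction would therefore be equivalent to this happening for all sufficiently large $n$. That is a $\Sigma^0_2$ condition, contradicting $\Pi^0_2$-hardness. ∎

## 6 Conclusion

Observed through fixed polynomial inequalities, one five-state Markov chain produces every computable word up to finite-state transduction, and it can use its initial distribution as an oracle. This determines the complexity of distributional ω-regular verification: degree $0''$ from one rational initial distribution, and $\Pi^1_1$-completeness in general.

Our propositions have very large degree, and our specifications are automata that inspect long windows and count modulo constants. The results therefore do not settle reachability or safety from a single initial distribution. We also leave open whether the same exact bounds hold for specifications in linear temporal logic.
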